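# Bayesian Adaptation on the Space of All Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that there is a prior on Lebesgue densities, independent of the sample size, whose posterior satisfies the Bernstein–von Mises theorem in the bounded Lipschitz metric at *every* probability measure $P$ on $\mathbb R$ for which the Gaussian limit exists, discrete and singular measures included. If $P$ has a density, the same posterior is consistent in total variation, and it contracts at the exact minimax rate over $L^1$-Sobolev classes of all integer orders. The proof is given on $\mathbb R^d$. For a suitable version of the posterior, the result extends to general sample spaces, to any bounded class of functions at every $P$ for which it is Donsker, and to the rates of a prescribed density estimator.

Key words: Bernstein–von Mises theorem, plug-in property, Donsker class, adaptive estimation, total variation loss, undominated model.

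2020 Mathematics Subject Classification: primary 62G20; secondary 62G07, 60F17.

## 1. INTRODUCTION

Probability measures on $\mathbb R^d$ can be compared in the strong distance of total variation, which is the $L^1$-distance of their densities when these exist. They can also be compared in the weak distances

$$\|P-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf-Qf|. \tag{1}$$

The class $\mathcal F_{BL}=\{f:\|f\|_\infty+\operatorname{Lip}(f)\le1\}$ gives the bounded Lipschitz metric. The empirical measure $P_n$ of an i.i.d. sample is efficient in (1) whenever $\mathcal F$ is $P$-Donsker, but it cannot estimate a density. Giné and Nickl [12] constructed an estimator on $\mathbb R$ that is efficient in the bounded Lipschitz metric whether or not $P$ has a density, and adaptively minimax in total variation if it has one. This is a strong form of the plug-in property of Bickel and Ritov [3].

A frequentist can always use a different estimator for each loss. A Bayesian has one posterior for all of them, and Ritov *et al.* [19] discuss the difficulties that this causes. The Bayesian form of efficiency is the Bernstein–von Mises theorem: if $Q$ is drawn from the posterior, then the conditional law of $\sqrt n(Q-P_n)$ approaches that of the $P$-Brownian bridge $G_P$. We ask whether a single prior can be efficient in this sense at every $P$, and adaptive in total variation as well.

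The known priors fall on one side or the other. The Dirichlet process is efficient at every $P$ for which $\mathcal F$ is Donsker (James [14]), but its posterior lives on discrete measures. For priors on densities, efficiency has been proved under regularity assumptions on $P$ (Castillo and Nickl [5]), and adaptation can destroy it even for one linear functional (Rivoirard and Rousseau [20], Castillo and Rousseau [6]). Adaptive Bernstein–von Mises theorems were obtained in Gaussian white noise by Ray [17] and by Agapiou and Castillo [1]. The closest result in the sampling model is that of Castillo and Mismer [4]. Their prior depends on $n$, and $P$ must have a density on $[0,1]$ that is bounded away from zero and Hölder continuous, with adaptation up to order one. When nothing is assumed about $P$, even consistency is exceptional (Freedman [10]).

We answer the question affirmatively. Theorem 1 obtains the three conclusions of the main theorem of [12] for the posterior of one fixed prior. It needs no moment bound and no upper limit on the smoothness to be known, and efficiency holds under the weakest possible condition. The prior charges only densities, and yet $P$ may be singular with respect to all of them, so that the prior mass conditions of the usual theory [11] fail completely. Theorem 2 treats arbitrary bounded classes $\mathcal F$, again at all $P$.

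The proof combines a variational choice of the prior weights with a chaining argument carried out under the posterior. Several ideas have predecessors. Müller and Norets [15] and Duanmu, Roy and Smith [8] obtained priors with frequentist guarantees from fixed point theorems, for one sample size and a finite or compact parameter set. The change of variables behind our finite-dimensional limit comes from [20] and [6]. Ray and van der Vaart [18] removed the bias of a functional by perturbing the prior in one direction. The selection among densities by Scheffé sets follows Devroye and Lugosi [7].

## 2. BAYESIAN ADAPTATION ON THE SPACE OF ALL PROBABILITY MEASURES

### 2.1. Basic Setup

We work in two settings.

**(E)** The sample space is $S=\mathbb R^d$, $\mu$ is Lebesgue measure, and $\mathcal F$ is any subset of $\mathcal F_{BL}$.

**(G)** The space $(S,\mathcal S)$ is countably generated, and $\mu$ is a $\sigma$-finite measure admitting infinitely many disjoint sets of positive measure. The class $\mathcal F$ of measurable functions is uniformly bounded, and each of its members is the pointwise limit of a sequence from a fixed countable subclass.

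The last condition is automatic in (E). Densities with respect to $\mu$ are written $p,q,v$, and their measures $P,Q,V$. The sample $X=(X_1,\dots,X_n)$ is i.i.d. with law $P$, which need not have a density. We put $d_P(f,g)=\|f-g\|_{L^2(P)}$ and

$$\mathcal R_n(\mathcal G)=E_\varepsilon\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\varepsilon_ig(X_i)\Big|,$$

where the $\varepsilon_i$ are independent random signs. For Donsker classes and convergence in $\ell^\infty(\mathcal F)$ we follow [22].

Our priors $\Pi$ live on everywhere defined positive densities $q_\theta$. Bayes' formula reads

$$\Pi(B\mid x)=\frac{\int_B\prod_{i\le n}q_\theta(x_i)\,d\Pi(\theta)}{\int\prod_{i\le n}q_\theta(x_i)\,d\Pi(\theta)}. \tag{2}$$

We call the posterior *efficient at $P$* if, in outer probability,

$$\sup_h\Big|E\big[h(\sqrt n(Q-P_n))\mid X\big]-Eh(G_P)\Big|\to0\quad\text{and}\quad\sqrt n\,\big\|E[Q\mid X]-P_n\big\|_{\mathcal F}\to0, \tag{3}$$

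where $h$ ranges over the 1-Lipschitz maps from $\ell^\infty(\mathcal F)$ to $[-1,1]$. If $P$ has a density $p$, we write

$$\mathcal E_n(p)=E_p\int\|q_\theta-p\|_1\,d\Pi(\theta\mid X).$$

This bounds both the contraction rate of the posterior and the risk of its mean.

### 2.2. The Main Theorems

We first describe the prior. Passing to the countable subclass, adjoining $0$ and rescaling do not affect (3). So we assume that $\mathcal F=\{f_1,f_2,\dots\}$ contains $0$, that $|f|\le1/2$ on $\mathcal F$, and in (E) that $\operatorname{Lip}(f)\le1/2$. We fix jointly measurable density estimators $\tilde p_k$, based on $k$ observations. In (E) they are specified in the proof.

*Centres.* Let $\mathcal U$ be a countable $L^1$-dense set of positive densities. Choose disjoint sets $A_u$, $u\in\mathcal U$, of finite positive measure; in (E) these are dyadic unit cubes. In (E), let $u_l$, $l\ge0$, be the average of $u$ over the half-open dyadic cubes of side $2^{-l}$. In (G), let $u_l=u$. For integers $j\ge j_0=1000$ put

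$$\eta_j=j^5e^{-j},\qquad\delta_j=j^{50}e^{-j/2},\qquad v=(1-\eta_j)u_l+\eta_j\frac{1_{A_u}}{\mu(A_u)}.$$

*Directions.* For integers $1\le r\le J$, a $(J,r)$-*chain* for $V$ consists of sets $T_m\subset\mathcal F$, $J\le m\le M$, such that

$$|T_m|\le2^{2^m},\qquad\sup_{f\in\mathcal F}\sum_{m=J}^M2^{m/2}d_V(f,T_m)\le\frac1r. \tag{4}$$

If such chains exist, select one with maximal $M$. If $M$ is unbounded, select one with $M=\infty$ and with $2/r$ in place of $1/r$. This is possible because $\mathcal F$ is then totally bounded: a diagonal argument gives limit sets in its completion, and their points can be moved into $\mathcal F$ by at most $4^{-m}/r$.

Now list functions $g_1,g_2,\dots$, depending on $v$, in stages $m=1,2,\dots$. Stage $m$ begins with $f_m$. It continues, for each selected chain with $J\le m\le M$, with all differences of elements of $T_{m-1}\cup T_m$, where $T_{J-1}=\emptyset$. It is filled up with zeros to length $2^{2^{m+2}}$. Thus $|g_k|\le1$, and the position of $f_m$ does not depend on $v$.

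*Tilts.* A *letter* is a triple $(\pm,i,k)$ of a sign and integers $0\le i<2k$, and has weight $(10k)^{-6}$. A finite, possibly empty, string $b$ of letters is *admissible* if its $s$-th letter has $2^{-i}\le s^{-2}$ for every $s$. Its weight $w(b)$ is the product of the weights of its letters, so that $\sum_b\sqrt{w(b)}\le2$.

Draw an admissible $b$ with probability proportional to $w(b)$. Independently, draw i.i.d. variables $\zeta_k$ with density proportional to $\psi(z)=\exp\{-1/(1-z^2)\}$ on $(-1,1)$. For $\theta=(u,l,j,b,\zeta)$ put

$$W=\delta_j\Big(\sum_{k\ge1}2^{-k}\zeta_kg_k+\sum_{(\pm,i,k)\in b}\pm2^{-i}g_k\Big),\qquad q=q_\theta=\frac{ve^W}{\int ve^W\,d\mu}.$$

Since $|W|\le3\delta_j$,

$$\tfrac12\le e^{-6\delta_j}\le q/v\le e^{6\delta_j}\le2. \tag{5}$$

*Weights.* Let $n_j=\lfloor e^{j-3}\rfloor$. The *rank* $R_j(p)$ of a density $p$ is the least integer $0\le R<j$ such that

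$$\Pr\nolimits_p\big(\|\tilde p_{n_j}-p\|_1>e^{R-j}\big)\le2\exp(-\log^{101}n_j),$$

and it is $j$ if there is none. Let $K_u$ be the measure on the parameters with first coordinate $u$ that gives $(l,j)$ the mass $\exp\{-l^2-j^6-j^3R_j(u_l)\}$, and under which $(b,\zeta)$ has the law above. Its total mass is at most one. The prior is

$$\Pi\ \propto\ \sum_{u\in\mathcal U}\nu(u)K_u, \tag{6}$$

where the summable weights $\nu(u)>0$ are those of Lemma 2 below. Nothing in (6) depends on $n$.

**Theorem 1.** *In setting* (E) *there is a prior on Lebesgue densities for which the denominator in* (2) *is positive and finite at every sample, and whose posterior has the following properties.*

(a) *It is efficient at every Borel probability measure $P$ for which $\mathcal F$ is $P$-Donsker. For $d=1$ and $\mathcal F=\mathcal F_{BL}$, these are the measures satisfying*

$$\sum_{i\in\mathbb Z}\sqrt{P[i,i+1)}<\infty. \tag{7}$$

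(b) *For every density $p$ we have $\mathcal E_n(p)\to0$.*

(c) *For every integer $t\ge1$, every $\kappa>d$ and every $D<\infty$,*

$$\mathcal E_n(p)=O\big(n^{-t/(2t+d)}\big),$$

*uniformly over the densities with $\sum_{|\alpha|\le t}\|\partial^\alpha p\|_1+\int|x|^\kappa p(x)\,dx\le D$.*

**Theorem 2.** *In setting* (G)*, let $\tilde p_k$ be any density estimators. There are a prior on densities and a version of its posterior with the following properties.*

(a) *The posterior is efficient at every probability measure $P$ on $(S,\mathcal S)$ for which $\mathcal F$ is $P$-Donsker.*

(b) *There are absolute constants $C$ and $n_0$ such that, for every $n\ge n_0$, every density $p$ and every $\epsilon$ satisfying*

$$\Pr\nolimits_p\big(\|\tilde p_k-p\|_1>\epsilon\big)\le\exp(-\log^{101}k)\qquad\text{for } e^{-14}n\le k\le n, \tag{8}$$

*we have $\mathcal E_n(p)\le C(\epsilon+n^{-1/2}\log^{50}n)$.*

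**Remark 1.** (Optimality.) By Giné and Zinn [13], condition (7) is equivalent to the Donsker property of $\mathcal F_{BL}$, and it is also necessary for the existence of a tight $G_P$. So it cannot be weakened. The rate in Theorem 1(c) is minimax, see [7]. The densities there may vanish, and then the minimax rate in Hellinger distance is slower, as Assouad's lemma shows with bumps of mass $1/n$ on a zero background. Hence (c) could not be deduced from a Hellinger contraction rate.

**Remark 2.** (Versions.) Theorem 1 uses formula (2) at every sample. Theorem 2 uses it outside a $\mu^n$-null set, and uses the Bayesian bootstrap on that set. Some provision of this kind is unavoidable: if $\mathcal F$ consists of the indicators of half-lines and $P$ has an atom, then no Lebesgue density is close to $P_n$.

Null sets do not dispose of singular $P$, however. Give the $k$-th binary digit of $X_1$ the bias $\pm1/(3\sqrt k)$, with independent digits and random signs. By Kakutani's theorem each such $P$ is singular, whereas the average of $P^n$ over the signs is absolutely continuous. Almost all of these $P$ therefore miss any prescribed sequence of null sets.

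**Remark 3.** (The Prior.) Typically the set $A_u$ receives no data, and the wasted mass $\eta_j$ costs a factor $e^{-n\eta_j}$ in the likelihood. Together with the weight $e^{-j^6}$ this forces $j=\log n+O(1)$, so the rank acts as a penalty suited to the current sample size. The theorems are existence results. The weights $\nu$ are not explicit, and we have made no attempt to obtain usable constants or small powers of the logarithms.

### 2.3. Proofs of Theorems 1 and 2

**(I) Notation.** Write $L=\log n$. Unless stated otherwise, $C$, $c$ and $n_0$ depend only on $d$, which is $1$ in (G), and $n\ge n_0$. Put

$$\mathcal G_1=\{f-f',\ (f-f')^2:\ f,f'\in\mathcal F\},\qquad\mathcal G_2=\{f-f':\ f,f'\in\mathcal F,\ d_V(f,f')\le2L^{-4}\},$$

and $\sigma_1=1$, $\sigma_2=3L^{-4}$. Let $G_n(C_0)$ be the set of pairs $(\theta,x)$ such that

$$j\le L+2,\qquad w(b)\ge e^{-L^7},\qquad\max_{k\le L}|\zeta_k|\le1-2L^{-7}, \tag{9}$$

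$$\|P_n-Q\|_{\mathcal G_i}\le C_0\Big(\mathcal R_n(\mathcal G_i)+\sigma_i\sqrt{L^7/n}+L^7/n\Big),\qquad i=1,2. \tag{10}$$

Here $C_0\ge1$ is the constant of (A2) in the Appendix.

Let $\lambda_n=\lceil\log_2(n\sqrt d)\rceil$. Put $\Theta_{\lambda_n}=\{l\le\lambda_n\}$, and $\Theta_\lambda=\{l=\lambda\}$ for $\lambda_n<\lambda\le n^2$. We denote the posterior conditioned on $\Theta_\lambda$ by $\Pi_\lambda(\cdot\mid X)$.

**(II) Proof of Theorem 1.** We have $0<q\le2^{ld+1}$, and the prior mass of level $l$ is $O(e^{-l^2})$. So the denominator in (2) is positive and finite everywhere.

Fix $u$. Every $q$ with this first coordinate satisfies $q\le2^{ld+1}(u_0+1_{A_u})$. Those with $(l,j)=(0,j_0)$ satisfy $q\ge c(u_0+1_{A_u})$ and have $K_u$-mass at least $c$. Hence, at every sample,

$$\Pi(l>n^2\mid x)\le C\sum_{l>n^2}e^{-l^2}(C2^{ld})^n\le e^{-n}. \tag{11}$$

Let $P$ be arbitrary and $\lambda_n\le\lambda\le n^2$. Move each $X_i$, independently, to a uniformly chosen point of its dyadic cube of side $2^{-\lambda}$. The resulting sample $X^\lambda$ is i.i.d. with a density $p_\lambda$ that is constant on these cubes, and $|X_i-X_i^\lambda|\le1/n$. For $\theta\in\Theta_\lambda$, the centre $v$ is constant on the cubes and $W$ is 1-Lipschitz. So the likelihoods of $X$ and $X^\lambda$ differ by a factor at most $e$, and

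$$\Pi_\lambda(\cdot\mid X)\le e^2\,\Pi_\lambda(\cdot\mid X^\lambda). \tag{12}$$

The functions in $\mathcal G_1$ and $\mathcal G_2$ are 2-Lipschitz, so $(\theta,X^\lambda)\in G_n(C_0)$ implies $(\theta,X)\in G_n(2C_0)$. By (11), (12) and Lemma 2(a) below,

$$E\,\Pi\big(G_n(2C_0)^c\mid X\big)\le e^{-n}+e^2n^2\cdot2n^{-3}=O(1/n).$$

Part (a) follows from Markov's inequality and Lemma 3 below.

For (b) and (c) we specify $\tilde p_k$. For each $t$ fix a bounded, compactly supported kernel of order $t$. Let $p_{k,t}$ be the corresponding kernel estimator with bandwidth $k^{-1/(2t+d)}$, computed from the first half of $k$ observations. Use the second half to select $\tilde p_k$ among the $p_{k,t}$, $t\le\log k$, by the minimum distance method of [7, Chapter 6]. Its loss is at most three times the smallest loss, plus four times the largest empirical error over the sets $\{p_{k,t}>p_{k,t'}\}$.

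Hoeffding's inequality and the bounded differences inequality now show the following. For fixed $t$, for $k\ge k(t)$ and under any density $p'$, with probability at least $1-\exp(-\log^{101}k)$,

$$\|\tilde p_k-p'\|_1\le3E_{p'}\|p_{k,t}-p'\|_1+C_t\,k^{-1/2}\log^{51}k.$$

By coupling the observations, the expectation on the right is $C_t$-Lipschitz in $p'$ for the $L^1$-norm. Therefore each $p_\lambda$ satisfies (8) with

$$\epsilon=3\max_{e^{-14}n\le k\le n}E_p\|p_{k,t}-p\|_1+C_t\sup_{\lambda\ge\lambda_n}\|p_\lambda-p\|_1+C_tL^{51}/\sqrt n.$$

Lemma 2(b), (11) and (12) give $\mathcal E_n(p)\le C\epsilon$.

For $t=1$ and any density $p$ we have $\epsilon\to0$, by the universal $L^1$-consistency of kernel estimators [7, Chapter 9]. This proves (b). Under the conditions of (c), Poincaré's inequality gives $\|p_\lambda-p\|_1=O(1/n)$. At bandwidth $h$ the kernel estimator has $L^1$-bias $O(h^t)$. Its mean $L^1$-deviation is $O((kh^d)^{-1/2})$, by the Cauchy–Schwarz inequality with weight $(1+|x|)^\kappa$; compare (9) and (10) of [12]. Thus $\epsilon=O(n^{-t/(2t+d)})$, uniformly. □

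**(III) Proof of Theorem 2.** In (G) the coordinate $l$ plays no role, so Lemma 2 applies to the unconditioned posterior. This gives (b) for every version.

Let $E_n$ be the set of samples at which the denominator of (2) is infinite or $\Pi(G_n(C_0)^c\mid x)>1/n$. By Lemma 2(a),

$$P^n(E_n)\le2n^{-2}\qquad\text{for all }P\ll\mu. \tag{13}$$

Take a probability measure $\mu_0$ equivalent to $\mu$, and increasing finite partitions that generate $\mathcal S$. Let $\mu_{s,y}$ be $\mu_0$ conditioned on the cell of $y$ in the $s$-th partition, or $\mu_0$ itself if that cell is null. Put

$$\phi_s(x)=(\mu_{s,x_1}\otimes\dots\otimes\mu_{s,x_n})(E_n).$$

By martingale convergence, $\phi_s\to1_{E_n}$ outside a $\mu^n$-null set $N_n$. We enlarge $N_n$ to contain the samples with infinite denominator. Define the posterior by (2) off $N_n$, and as the Bayesian bootstrap on $N_n$.

For arbitrary $P$, the measure $\int\mu_{s,y}\,dP(y)$ is absolutely continuous. So $\int\phi_s\,dP^n\le2n^{-2}$ by (13), and Fatou's lemma gives $P^n(E_n\setminus N_n)\le2n^{-2}$. Outside $E_n\cup N_n$, (3) follows from Lemma 3. On $N_n$ it follows from (A5). □

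It remains to prove the three lemmas on which these arguments rest. The first turns error probabilities of tests into posterior bounds. It does so for all sample sizes at once and needs no compactness.

**Lemma 1.** *Let $K_u$, $u\in\mathcal U$, be countably many measures of mass at most one on a space $\Theta$ that indexes positive densities. For $c$ in a countable set, let $\Theta_c\subset\Theta$ have positive mass under each $K_u$, and let $B_c\subset\Theta\times S^{n_c}$. Suppose that $\alpha_c,\rho_c>0$ satisfy $\sum_c\rho_c\le1$ and*

$$\int_{\Theta_c}Q_\theta^{n_c}\{x:(\theta,x)\in B_c\}\,dK_u(\theta)\le\alpha_c\qquad\text{for all }u.$$

*Then there are summable weights $\nu(u)>0$ such that the prior* (6) *satisfies*

$$\int_{\Theta_c}E_\theta\big[\Pi(B_c\mid X_1,\dots,X_{n_c},\Theta_c)^2\big]\,dK_u(\theta)\le\frac{3\alpha_c}{\rho_c}\qquad\text{for all }u\text{ and }c. \tag{14}$$

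*Proof.* Let $m_{c,u}(x)=\int_{\Theta_c}\prod_iq_\theta(x_i)\,dK_u$, and let $b_{c,u}(x)$ be the same integral with the additional factor $1_{B_c}(\theta,x)$. For nonnegative $\nu\in\ell^1(\mathcal U)$, let $m_{c,\nu}$ and $b_{c,\nu}$ be their $\nu$-weighted sums, and put

$$\Phi(\nu)=\sum_c\frac{\rho_c}{\alpha_c}\int\frac{b_{c,\nu}^2}{m_{c,\nu}}\,d\mu^{n_c}.$$

The function $b^2/m$ has gradient $(2b/m,-b^2/m^2)$, which is bounded on $\{0\le b\le m\}$. Hence each term of $\Phi$ is continuous on $\ell^1$. The $c$-th term lies between $0$ and $\rho_c\|\nu\|_1$, so $\Phi$ is continuous and nonnegative.

Fix a strictly positive $\nu_0\in\ell^1$ and apply (A1) on the closed set $\{\nu\ge\nu_0\}$. We obtain $\nu$ such that

$$\Phi(\nu+t1_{\{u\}})\ge\Phi(\nu)-t\qquad\text{for all }u\text{ and }t>0.$$

Divide by $t$. For $c'\ne c$, the difference quotient of the $c'$-th term is at most $2\rho_{c'}$. In the $c$-th term let $t\downarrow0$, using dominated convergence. With $r_c=b_{c,\nu}/m_{c,\nu}$ this yields

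$$-1\le2-\frac{\rho_c}{\alpha_c}\int r_c^2\,m_{c,u}\,d\mu^{n_c}.$$

Since $r_c$ is the conditional posterior probability of $B_c$, this is (14). □

**Lemma 2.** *The weights in* (6) *can be chosen so that the following holds for all $n\ge n_0$, all $\lambda_n\le\lambda\le n^2$ and all densities $p$ with $p_\lambda=p$.*

(a) $E_p\,\Pi_\lambda(G_n(C_0)^c\mid X)\le2n^{-3}$.

(b) *If $p$ and $\epsilon$ satisfy* (8)*, then*

$$E_p\,\Pi_\lambda\big(\|q-p\|_1>C(\epsilon+L^{50}/\sqrt n)\mid X\big)\le Cn^{-3}.$$

*Proof. Step 1: a list of events.* Let $I_n=[L-10,L+2]\cap\mathbb Z$. For $j\in I_n$ we have $e^{-14}n\le n_j\le n/2$. Let $\tilde p^{\,j,1}$ and $\tilde p^{\,j,2}$ be the estimator $\tilde p_{n_j}$ computed from two disjoint subsamples. Let $\tilde p'$ be the estimator based on the first $\lfloor n/2\rfloor$ observations, and let $P''$ be the empirical measure of the others.

Define $\bar q$ as $q$, but with $\zeta_k$ replaced by $\lfloor n\zeta_k\rfloor/n$ for $k\le2L$ and by $0$ for $k>2L$. Then $\|\bar q-q\|_1\le C/n$. Put $\chi=\operatorname{sign}(\bar q-\tilde p')$. Let $H$ be the event that $A_u$ contains at most one observation. Our events are

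$$\begin{aligned}
B_1&=G_n(C_0)^c,\\
B_2&=H\cap\{j<L-10\},\\
B_3&=H\cap\Big\{j\in I_n,\ R_j(u_l)<j,\ \min_{i=1,2}\|\tilde p^{\,j,i}-u_l\|_1>e^{R_j(u_l)-j}\Big\},\\
B_4&=\{|(P''-Q)\chi|>L^4/\sqrt n\},\\
B_{j',R}&=H\cap\{j=j',\ R_j(u_l)>R\},\qquad j'\in I_n,\quad R=0,\dots,j'.
\end{aligned}$$

None of them depends on $p$ or $\nu$. We say that an event $B$ has *cost* $a$ if

$$\sum_je^{-j^6-j^3R_j(u_l)}\,E_{b,\zeta}\,Q^n(B)\le e^{-a}\qquad\text{for all }u,l.$$

*Step 2: costs.* We show that $B_1,\dots,B_4$ have cost $L^6+9L^5$.

For $B_1$, we have $\sum_{j>L+2}e^{-j^6}\le2e^{-L^6-12L^5}$. Each of the other requirements in (9) and (10) fails with probability at most $e^{-cL^7}$. This follows, respectively, from $\sum_b\sqrt{w(b)}\le2$, from the form of $\psi$, and from (A2) together with (5).

By (5), $Q(A_u)\ge e^{-6\delta_j}\eta_j$. Hence

$$Q^n(H)\le(n+1)\exp\{1-n\eta_je^{-6\delta_j}\}. \tag{15}$$

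If $j<L/2$, then $n\eta_j\ge\sqrt n$. If $j=L-s\ge L/2$ with $s>10$, then

$$j^6+n\eta_j/2\ge L^6+(2^{-6}e^s-6s)L^5\ge L^6+10L^5.$$

This settles $B_2$.

On $B_3$, one of the two subsamples avoids $A_u$. It then lies in the set $F\subset(S\setminus A_u)^{n_j}$ on which the estimator is farther than $e^{R_j(u_l)-j}$ from $u_l$. Since $v\le u_l$ off $A_u$, the definition of the rank gives $V^{n_j}(F)\le2\exp(-\log^{101}n_j)$. Also $\int q^2/v\le1+C\delta_j^2$ by (5). By Cauchy–Schwarz,

$$Q^{n_j}(F)\le2\exp\big\{-\tfrac12\log^{101}n_j+Cj^{100}\big\}\le e^{-L^7}.$$

For $B_4$, Hoeffding's inequality, applied given the first half of the sample, yields $Q^n(B_4)\le2e^{-L^8/4}$.

Finally, $6n\eta_j\delta_j\le1$ for $j\in I_n$. So (15) shows that $B_{j,R}$ has cost

$$j^6+n\eta_j+j^3(R+1)-CL. \tag{16}$$

*Step 3: the weights.* Apply Lemma 1 to all triples $c=(n,\lambda,B)$, with $B$ from the list and with its cost $a$ from Step 2. Take $\Theta_c=\Theta_\lambda$, $\rho_c=n^{-5}$ and $\alpha_c=e^{-a}\sum e^{-l^2}$, where the sum is over the levels in $\Theta_\lambda$. There are at most $n^3$ triples for each $n$, so $\sum\rho_c\le1$. Also $\alpha_c\le e^{-a-\lambda^2+CL^2}$. This defines $\nu$.

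Given $p=p_\lambda$, choose $u^*\in\mathcal U$ with $\|u^*_\lambda-p\|_1\le e^{-n}$. Let $j\in I_n$. With probability at least $e^{-CL^2}$, the string $b$ is empty and $|\zeta_k|\le1/n$ for all $k\le2L$. Then $|W|\le1/n$, and the parameter $(u^*,\lambda,j,b,\zeta)$ satisfies

$$\prod_iq(x_i)\ge e^{-n\eta_j-3}\prod_iu^*_\lambda(x_i).$$

Restrict the integral (14), with $u=u^*$, to these parameters. The Cauchy–Schwarz inequality gives, for each listed event $B$ of cost $a$,

$$E_p\,\Pi_\lambda(B\mid X)\le ne^{-n}+\exp\Big\{\tfrac12\big(j^6+n\eta_j+j^3R_j(u^*_\lambda)-a\big)+CL^2\Big\}. \tag{17}$$

For $j=\lceil L\rceil$ we have $j^6+n\eta_j+j^4\le L^6+8L^5$. So the right side is at most $2n^{-3}$ for $B_1,\dots,B_4$. In particular, (a) holds.

*Step 4: proof of* (b). We may assume that $L^{50}/\sqrt n\le\epsilon\le e^{-3}$. For $j\in I_n$ put $R^*_j=\lceil j+\log2\epsilon\rceil$, which lies in $[0,j)$. By (8) and the choice of $u^*$, we have $R_j(u^*_\lambda)\le R^*_j$. Using (16) and (17) with the same $j$,

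$$E_p\,\Pi_\lambda(B_{j,R_j^*}\mid X)\le ne^{-n}+e^{-j^3/2+CL^2}\le2n^{-3}.$$

Outside a set of probability $Cn^{-3}$, the sample has the following three properties.

1. The estimators $\tilde p'$ and $\tilde p^{\,j,i}$ are all within $\epsilon$ of $p$. This follows from (8).
2. No set $A_u$ with $P(A_u)<n^{-5}$ contains two observations. As the sets are disjoint, this fails with probability at most $n^2\cdot n^{-5}$.
3. We have $|(P''-P)\chi|\le L^4/\sqrt n$ for every $\theta\in\Theta_\lambda$ that satisfies (9) and $P(A_u)\ge n^{-5}$. These parameters produce a nonrandom set of at most $e^{2L^7}$ densities $\bar q$, so Hoeffding's inequality and a union bound apply.

Take such a sample, and take $\theta\in\Theta_\lambda$ outside $B_1,\dots,B_4$ and all the $B_{j,R_j^*}$.

Suppose that $H$ occurs. Then $j\in I_n$ and $R_j(u_l)\le R^*_j$. So one of the $\tilde p^{\,j,i}$ is within $2e\epsilon$ of $u_l$. Since $\|q-u_l\|_1\le2\eta_j+12\delta_j\le C\epsilon$, we get $\|q-p\|_1\le C\epsilon$.

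Suppose that $H$ does not occur. Then $P(A_u)\ge n^{-5}$, and

$$\|\bar q-\tilde p'\|_1=\int\chi\,(\bar q-\tilde p')\,d\mu\le\frac Cn+|(Q-P'')\chi|+|(P''-P)\chi|+\epsilon\le C\epsilon.$$

Again $\|q-p\|_1\le C\epsilon$. □

Lemma 2 controls the increments of $Q-P_n$ below the scale $L^{-4}$. The last lemma uses the tilts to control all larger scales, one sample at a time.

**Lemma 3.** *Let $P$ be any probability measure for which $\mathcal F$ is Donsker, and let $G_n=G_n(C_1)$ for a fixed $C_1$. Let $\Omega_n$ be the set of samples at which the denominator of* (2) *is finite and $\Pi(G_n^c\mid x)\le n^{-3/4}$. Then both quantities in* (3)*, multiplied by $1_{\Omega_n}$, tend to zero in probability.*

*Proof.* Throughout, the sample lies in $\Omega_n$. Put $\Delta=\sqrt n(P_n-Q)$. Let $\Gamma$ be the set of parameters that satisfy (9) with $1-L^{-7}$ in place of $1-2L^{-7}$.

Adding a function $g$ to $W$ multiplies the likelihood by

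$$\ell(g)=\exp\{nP_ng-n\log Qe^g\}.$$

Suppose that this is achieved on $\Gamma$ by a map $T$ that appends a given letter to $b$, or translates finitely many $\zeta_k$. If $T$ multiplies the prior density by $\gamma$, a change of variables gives

$$E[1_\Gamma\,\gamma\,\ell(g)\mid X]=\Pi(T\Gamma\mid X). \tag{18}$$

The same identity holds for the posterior expectation $E'$ given $(u,l,j)$. We shall use that, on $\Gamma$, $\delta_j\ge e^{-1}L^{50}/\sqrt n$. We shall also use that $|(\log\psi)'|\le8L^{14}$ within distance $L^{-7}/2$ of each $\zeta_k$, $k\le L$.

*Step 1: exponential moments.* Let $\tau=\pm2^{-i}\delta_j$ with $n^{-1/2}\le2^{-i}\le L^{-30}$. We claim that for every $k$,

$$E'[1_\Gamma\,\ell(\tau g_k)]\le Ck^6. \tag{19}$$

If $i<2k$, append the letter $(\pm,i,k)$. The new string is admissible, because $b$ has at most $L^7/13$ letters, and $\gamma=(10k)^{-6}$. If $i\ge2k$, then $k\le L$. Translate $\zeta_k$ by $\pm2^{k-i}$, which is at most $2^{-i/2}\le L^{-15}$ in modulus. Then $\gamma\ge e^{-8/L}$. In both cases (18) gives (19).

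Define $M_n$ by $L^8\le2^{M_n}<2L^8$. For $g=g_k$ in a stage $m\le M_n$, put $s_g=\|g\|_{L^2(V)}+2^{-m}$. Choose $\tau=2^{-i}\delta_j$ with

$$\frac12<\frac{\tau\sqrt n\,s_g}{2^{m/2}}\le1.$$

Then $1/(4\sqrt n)\le\tau\le3L^{12}/\sqrt n$, so (19) applies. From $e^y\le1+y+y^2$ for $|y|\le1$, and from (5),

$$\log\ell(\pm\tau g)\ge\pm\sqrt n\,\tau\,\Delta g-n\tau^2Qg^2\ge\pm\sqrt n\,\tau\,\Delta g-2^{m+1}.$$

Put $Z_g=|\Delta g|/(2^{m/2}s_g)$. Since $\log k\le C2^m$, we obtain $E'[1_\Gamma\exp(2^{m-1}Z_g)]\le e^{C2^m}$. A union bound over all $g$ in the stages $m\le M_n$ shows that $Z=\max Z_g$ satisfies

$$E[1_\Gamma Z\mid X]\le C. \tag{20}$$

*Step 2: equicontinuity.* By (A4), symmetrization and the contraction principle, both $\mathcal R_n(\mathcal G_1)$ and $\|P_n-P\|_{\mathcal G_1}$ are $O_P(n^{-1/2})$. After discarding samples of probability $o(1)$, (10) and (5) give, on $G_n$,

$$\|Q-P\|_{\mathcal G_1}\le n^{-2/5},\qquad d_V\le2(d_P+n^{-1/5}),\qquad d_P\le2(d_V+n^{-1/5}), \tag{21}$$

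where the distances are taken on $\mathcal F$. Thus $\mathcal G_2$ is contained in the nonrandom class $\{f-f':d_P(f,f')\le5L^{-4}\}$. By (10) and (A4), we have $\|\Delta\|_{\mathcal G_2}\le\xi_n$ on $G_n$, where $\xi_n=o_P(1)$ depends on the sample alone.

Fix $r$. By (A3) there are $J\ge r$ and sets $T_m$, $m\ge J$, that satisfy (4) for $d_P$ with the bound $1/(4r)$. By (21), for large $n$ the sets with $m\le M_n$ form a $(J,r)$-chain for $V$. Hence, on $G_n$, the *selected* $(J,r)$-chain for $V$ reaches the level $M_n$.

Let $\pi_mf$ be a $d_V$-nearest point to $f$ in the $m$-th set of the selected chain. Then $f-\pi_{M_n}f\in\mathcal G_2$. The link $\pi_mf-\pi_{m-1}f$ belongs to stage $m$, and $\pi_Jf-\pi_Jf'$ belongs to stage $J$. Summing along the chain gives

$$|\Delta(f-f')|\le2\xi_n+CZ\big(r^{-1}+2^{-J/2}+2^{J/2}d_V(f,f')\big)\qquad\text{on }G_n.$$

Take $\rho=2^{-J/2}/r$. By (20), (21) and the definition of $\Omega_n$,

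$$E\Big[\sup_{d_P(f,f')\le\rho}|\Delta(f-f')|\ \Big|\ X\Big]\le\frac Cr+2\xi_n+2n^{-1/4} \tag{22}$$

for large $n$.

*Step 3: finite-dimensional laws.* Let $g$ be a fixed finite linear combination of the $f_m$. We can add $g/\sqrt n$ to $W$ by translating a fixed finite set of coordinates $\zeta_k$ by $O(L^{-50})$. Then $\gamma\to1$ uniformly on $\Gamma$, and $T\Gamma$ contains every parameter that satisfies (9). So (18) gives

$$E[1_\Gamma\,\ell(g/\sqrt n)\mid X]\to1.$$

By Taylor expansion, uniformly in $Q$,

$$\log\ell(g/\sqrt n)=\Delta g-\tfrac12\operatorname{Var}_Qg+O(n^{-1/2}).$$

The same argument for $2g$ shows that $E[1_\Gamma e^{2\Delta g}\mid X]$ is bounded. By Cauchy–Schwarz we may therefore replace $\Gamma$ by $G_n$. On $G_n$, (21) and polarization give $\operatorname{Var}_Qg\to\operatorname{Var}_Pg$ uniformly. Consequently

$$E[1_{G_n}e^{\Delta g}\mid X]\to\exp\{\tfrac12\operatorname{Var}_Pg\}.$$

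Convergence of these Laplace transforms implies that the finite-dimensional posterior laws of $\Delta$ converge to those of $G_P$. It also implies $E[\Delta f\mid X]\to0$ for each $f\in\mathcal F$, since $G_n^c$ contributes at most $n^{-1/4}$.

Finally, approximate $\Delta$ and $G_P$ by their values on a finite $\rho$-net of $(\mathcal F,d_P)$. The errors are controlled by (22) and by the uniform continuity of $G_P$. Letting $n\to\infty$ and then $r\to\infty$ gives both parts of (3), since $G_P$ is symmetric. □

### 2.4. Appendix: Results Used in the Proofs

**(A1)** (Ekeland [9].) If $\Phi$ is continuous and bounded below on a complete metric space, then there is a point $\nu$ such that $\Phi(\nu')\ge\Phi(\nu)-\operatorname{dist}(\nu,\nu')$ for all $\nu'$.

**(A2)** (Talagrand's inequality, in the form of [2, Theorem 2.1].) There is an absolute constant $C_0$ with the following property. Let $\mathcal G$ be a countable class with $|g|\le1$ and $Qg^2\le\sigma^2$ for all $g\in\mathcal G$, and let the sample be i.i.d. with law $Q$. For each $y>0$, with probability at least $1-4e^{-y}$,

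$$\|P_n-Q\|_{\mathcal G}\le C_0\big(\mathcal R_n(\mathcal G)+\sigma\sqrt{y/n}+y/n\big).$$

**(A3)** (The majorizing measure theorem [21, Chapter 2].) Let $T$ be a countable subset of a Hilbert space with isonormal process $\mathbb W$. There are sets $T_m\subset T$ with $|T_m|\le2^{2^m}$ such that

$$\sup_{t\in T}\sum_{m\ge0}2^{m/2}\operatorname{dist}(t,T_m)\le CE\sup_T\mathbb W.$$

We used the following consequence. If $\mathcal F$ is bounded and $P$-Donsker, then $\mathbb Wf=G_Pf+\xi Pf$, with an independent standard normal $\xi$, is uniformly continuous on the totally bounded set $(\mathcal F,d_P)$. Split $\mathcal F$ into finitely many parts on which $E\sup\mathbb W$ is as small as we wish. Let $T_m$ be the union of the $(m-1)$-th sets of these parts. For all large $J$, the sets $T_m$, $m\ge J$, satisfy (4) for $d_P$ with any prescribed positive bound.

**(A4)** (See [22, Section 2.3].) If $\mathcal F$ is countable, bounded and $P$-Donsker, then $\sqrt n\,E\mathcal R_n(\mathcal F)$ is bounded. Moreover $\sqrt n\,E\mathcal R_n(\{f-f':d_P(f,f')\le\rho_n\})\to0$ whenever $\rho_n\to0$.

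**(A5)** (Præstgaard and Wellner [16].) The Bayesian bootstrap is the law of $\sum_iw_i\delta_{X_i}$, with $w$ uniform on the simplex. For $\mathcal F$ as in (A4) it satisfies the first part of (3). Its mean is $P_n$.
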